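# Can a Smoother Kernel Hurt Consensual Aggregation? A Threshold at Four Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensual aggregation combines $M$ regression estimators by averaging the responses of training points whose predictions resemble those of the query. The original method uses a 0-1 window, and smooth kernels have been proposed as an improvement. We determine how much this replacement can cost when each kernel receives its best bandwidth, the response is bounded and noisy, and the estimators are arbitrary. If the window has risk $t$, the worst-case risk of a smooth kernel has exact order $t^{1/12}$ for $M=2$, $(\log 1/t)^{-3/2}$ for $M=3$, and $1$ for $M\ge4$. The loss in the opposite direction is at most polynomial for every $M$. In particular, with four estimators the original method can be consistent while the Gaussian and Epanechnikov versions fail at every bandwidth. With three, this is impossible.

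*Keywords:* Consensual aggregation, choice of kernel, inverse theorem, electrical network.

*Mathematics Subject Classification:* 62G08, 62G20, 31C20.

## 1 Introduction

When several estimators are available for one prediction problem, their outputs can be used to decide which observations are alike. Mojirsheibani (1999) introduced this principle in classification. Biau et al. (2016) adapted it to regression under the name COBRA. Their aggregate averages the responses of the training points on which each of $M$ basic estimators, or machines, nearly agrees with its own prediction at the query. This is a kernel estimator on the vector of predictions, with the indicator of a cube as its kernel.

Has (2020) replaced this naive kernel by general regular kernels. In his experiments, which use five machines, smooth kernels perform better and the Gaussian kernel performs best overall. He also obtained a convergence rate, assuming that the conditional mean of the response given the predictions is Lipschitz, uniformly as the machines are trained on more data. Under the same assumption, Has (2023) showed that rapidly decreasing kernels attain the rate $\ell^{-2/(M+2)}$ of Biau et al. (2016), where $\ell$ is the size of the aggregation sample.

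Is the replacement always safe? Classical theory suggests so. For smooth designs the usual nonnegative kernels differ only by constant factors, an observation going back to Epanechnikov (1969). For any fixed distribution with bounded response, all regular kernels are consistent (Devroye and Krzyżak, 1989). Neither result settles the question, because the distribution of the predictions need not be smooth and changes with the sample size.

We compare the kernels on the same problem, with no assumption on the machines. The answer depends on their number, and we find the exact order of the worst loss for every $M\ge2$. We know of no earlier comparison of this kind. The main tool is an inverse inequality, valid for every measure in dimension at most three: a bounded function that is close to its local averages is locally almost constant. Related regularity and Liouville theorems use doubling or moment conditions, which are unavailable here (see Adamowicz et al., 2019; Bella et al., 2018).

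Section 2 gives the notation and the results. Section 3 constructs the examples behind the lower bounds. Section 4 concludes, and Section 5 contains the proofs.

## 2 Comparing kernels in the combining regression

### 2.1 Notation

An iid sample distributed as $(X,Y)$ is split into parts $\mathcal D_k$ and $\mathcal D_\ell$. The machines $\mathbf r_k=(r_{k,1},\dots,r_{k,M})$ are built from $\mathcal D_k$, on which we condition. Write $Z=\mathbf r_k(X)$, let $\mu$ be its law, and put
$$g^*(x)=\mathbb E[Y\mid X=x],\qquad \eta(z)=\mathbb E[Y\mid Z=z].$$
The Euclidean norm is $\|\cdot\|$, and the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. Our only assumption is that, for a fixed $\sigma\in(0,1/2)$,
$$0\le Y\le1,\qquad \operatorname{Var}(Y\mid Z)\ge\sigma^2.\tag{1}$$
The variance condition holds for all machines if $\operatorname{Var}(Y\mid X)\ge\sigma^2$.

The pairs $(Z_i,Y_i)_{i\le\ell}$ obtained from $\mathcal D_\ell$ define the aggregate
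$$g_{K,h}(z)=\frac{\sum_{i=1}^\ell Y_iK((z-Z_i)/h)}{\sum_{i=1}^\ell K((z-Z_i)/h)},\qquad 0/0=0 .$$
The *naive* kernel is $K_0(z)=\mathbf 1\{\|z\|_\infty\le1\}$. We call $K$ *smooth* in either of the following cases:

- **(S1)** $K$ is Lipschitz and compactly supported, with $0\le K\le1$ and $K(0)>0$.
- **(S2)** $K(z)=\exp(-\|z\|^q)$ for some $q\ge2$.

Up to scale, this covers the Epanechnikov, bi-weight, tri-weight, Gaussian and 4-exponential kernels of Has (2020). Every kernel below is naive or smooth. Constants $c,C>0$ depend only on $M$, $\sigma$ and the kernels, unless stated otherwise.

Define
$$\mathcal R_\ell(K,h)=\mathbb E\|g_{K,h}-\eta\|_\mu^2,\qquad \mathcal R_\ell(K)=\inf_{h>0}\mathcal R_\ell(K,h).$$
This is the part of the quadratic risk that depends on the kernel, since
$$\mathbb E|g_{K,h}(Z)-g^*(X)|^2=\mathbb E|\eta(Z)-g^*(X)|^2+\mathcal R_\ell(K,h).\tag{2}$$
The population version of the aggregate is $T_h\eta$, where
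$$p_h(z)=\int K\Big(\frac{z-u}h\Big)\mu(du),\qquad T_hf(z)=\frac1{p_h(z)}\int K\Big(\frac{z-u}h\Big)f(u)\,\mu(du).$$
Finally, a *grid* of side $s$ is a translate of the partition of $\mathbb R^M$ into the cubes $sx+[0,s)^M$, $x\in\mathbb Z^M$. Let $\eta_Q$ be the $\mu$-average of $\eta$ over $Q$, taken to be zero if $\mu(Q)=0$. The local oscillation of $\eta$ is measured by
$$D(s)=\sup_{\text{grids of side }s}\ \sum_Q\int_Q(\eta-\eta_Q)^2\,d\mu .$$

### 2.2 Theoretical performance

We first show that the success of one smooth kernel passes to all the other kernels, including the naive one.

**Proposition 1.** *Let $M\ge1$, let $L$ be smooth, and let $K$ be smooth or naive. For all $\ell$ and all laws satisfying (1),*
$$\mathcal R_\ell(K)\le C\,\mathcal R_\ell(L)^{2/(9M+6)}.$$

The opposite direction is governed by the function
$$\psi_M(t)=\begin{cases}t^{1/12},&M\le2,\\ (\log 1/t)^{-3/2},&M=3,\\ 1,&M\ge4.\end{cases}$$
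The key step is the following inverse inequality.

**Proposition 2.** *Let $M\le3$ and let $T_h$ be defined by the naive kernel. For every probability measure $\mu$, every measurable $\eta:\mathbb R^M\to[0,1]$, every $h>0$ and every $t\in(0,1/2]$,*
$$\|T_h\eta-\eta\|_\mu^2\le t\quad\Longrightarrow\quad D(h)\le C\psi_M(t).$$

Thus, with at most three machines, the naive aggregate can succeed only if similar predictions correspond, on average, to similar mean responses. Any of our kernels can then exploit this. With four machines the implication fails.

**Theorem 1.** *Let $M\ge2$ and let $K$ be smooth. For all sufficiently small $t>0$,*
$$c\,\psi_M(t)\ \le\ \sup\{\mathcal R_\ell(K):\ \mathcal R_\ell(K_0)\le t\}\ \le\ C\,\psi_M(t),$$
*where the supremum is over all $\ell$ and all laws satisfying (1). The lower bound remains true with $\mathbb E\inf_h\|g_{K,h}-\eta\|_\mu^2$ in place of $\mathcal R_\ell(K)$. The upper bound also holds for $M=1$.*

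Because the infimum may be taken inside the expectation, the lower bound applies to every rule for choosing the bandwidth, including cross-validation by grid search or gradient descent.

The threshold persists when the law of $(X,Y)$ is fixed and only the machines change. Given this law and a sequence of machines, let $k=\ell\to\infty$. Call a kernel *consistent* if (2), averaged over $\mathcal D_k$, tends to zero for some bandwidths. These may depend on the law and on $\mathcal D_k$.

**Theorem 2.**

1. *Suppose that $0\le Y\le1$ and $\operatorname{Var}(Y\mid X)\ge\sigma^2$. If one smooth kernel is consistent, so are the naive kernel and all smooth kernels. If $M\le3$ and the naive kernel is consistent, so are all smooth kernels.*
2. *Let $M\ge4$. There are deterministic machines with values in $[0,1]$, and a law with $X$ uniform on $[0,1]$, $Y$ binary and $\operatorname{Var}(Y\mid X)\ge\sigma^2$, for which the naive kernel is consistent while every smooth $K$ satisfies*
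$$\liminf_{\ell\to\infty}\ \mathbb E\inf_{h>0}\int_0^1|g_{K,h}(\mathbf r_k(x))-g^*(x)|^2\,dx>0 .$$

**Remark 1.** No single machine is consistent in the second statement. Indeed, for machines with values in $[0,1]$ and $h\le1$, the proof of Lemma 1(c) with $\bar\eta(z)=z_m$ gives, for every kernel,
$$\mathcal R_\ell(K,h)\le C\Big(\mathbb E|r_{k,m}(X)-g^*(X)|^2+h^2+\frac1{\ell h^M}\Big).$$
All the kernels therefore inherit the consistency of a machine. They differ in their ability to build a consistent estimator from inconsistent ones.

## 3 Construction of unfavourable machines

Call two distinct points *neighbours* if $\|x-y\|_\infty\le1$. Given masses $m_x$ on a finite set, a function equals its naive average at bandwidth one exactly where it is harmonic for the conductances $m_xm_y$ between neighbours.

We create many pairs of almost equal prediction vectors, called *twins*, which a smooth kernel cannot distinguish. Each twin is wired to one pole of a battery, and its partner to the other pole. The resulting potential differs between partners, yet is harmonic away from the two poles.

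A rough count explains the threshold. A wire of length $\Lambda$ that serves $\Lambda^M$ pairs needs mass $\Lambda^{(M+1)/2}$ at each point. Its total mass $\Lambda^{(M+3)/2}$ is negligible compared with $\Lambda^M$ exactly when $M>3$. This economy of scale is familiar from branched transport (Xia, 2003). Two disjoint trees also underlie the counterexample of Bramson et al. (2006) for random walks. The energy estimates below follow the standard Dirichlet and Thomson principles (Lyons and Peres, 2016).

Fix $M\ge2$, $J\ge1$ and $\varepsilon\in(0,1/4)$, and let $e_1$ be the first coordinate vector.

**Points.** We build sets $V_j\subset[-s_j,s_j]^M$ of points labelled positive or negative. Each has a positive terminal $s_je_1$ and a negative terminal $-s_je_1$. Start with $s_0=1$ and $V_0=\{\pm e_1,\pm\varepsilon e_1\}$, labelled as written. The points $\pm\varepsilon e_1$ are twins.

Given $V_j$, write $s=s_j$ and $s'=s_{j+1}=2s+5$. Let
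$$A=\big\{z\in\mathbb Z^M\cap[-s',s']^M:\ z_2=s'\ \text{ or }\ \big(z_1\in\{-1,s'\}\text{ and }z_2\ge-s-3\big)\big\}.$$
Place a translate of $V_j$ at each centre $y\in\{\pm(s+3)\}^M$. For each $y$, add a positive path that visits $y+se_1$, $y+(s+1)e_1$ and $y+(s+2)e_1\in A$, and then follows a shortest lattice path in $A$ to $s'e_1$. The images of these paths under $z\mapsto-z$ are the negative paths. All these paths have *level* $j$. The translates and the paths together form $V_{j+1}$.

The set $V=V_J$ contains $P=2^{JM}$ pairs of twins $(a_i^+,a_i^-)$. Denote its terminals by $o^\pm$.

**Masses.** For $0\le j<J$, use the following parameters.

| | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|
| $1/v_j$ | $(J-j)(J-j+1)$ | $J$ | $(j+1)(j+2)$ |
| $\Theta$ | $2^{J/2}$ | $J^{3/2}$ | $1$ |

In each case,
$$\sum_jv_j\le1,\qquad \sum_j2^{j(3-M)/2}v_j^{-1/2}\le C\Theta.\tag{3}$$
Give each twin mass $1$. Each path of level $j$ adds the mass
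$$\gamma_j=\Gamma\,2^{j(M+1)/2}v_j^{-1/2}$$
to each of its vertices, where $\Gamma=\Gamma(M)\ge1$ is a large constant. Add a further mass $P\Theta$ to each of $o^\pm$. Let $m_x$ be the resulting masses and $\lambda$ the probability measure proportional to them.

**Potential.** Let $f$ minimize
$$\mathcal E(f)=\sum_{\{x,y\}\text{ neighbours}}m_xm_y(f(x)-f(y))^2$$
subject to $f(o^+)=1$ and $f(o^-)=0$. The graph is connected, so $f$ is unique, and truncation shows that $0\le f\le1$.

**Proposition 3.** *For a suitable $\Gamma$, the following hold.*

1. *$|V|\le CP$, and every point of $V$ has $\lambda$-mass at least $c/(P\Theta)$. The masses and the values of $f$ do not depend on $\varepsilon$.*
2. *For the naive kernel and the measure $\lambda$, one has $\|T_1f-f\|_\lambda^2\le2P^{-2}\Theta^{-4}$.*
3. *$\sum_{i=1}^P(f(a_i^+)-f(a_i^-))\ge P/2$.*

A smooth kernel could still separate the twins by using a tiny bandwidth. To prevent this, we add a continuous component. Let $\lambda_0$ be uniform on an axis-parallel unit segment at $\|\cdot\|_\infty$-distance at least $2$ from $[-s_J,s_J]^M$. With $\delta=\sqrt{1/4-\sigma^2}$, set
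$$\mu=\tfrac12(\lambda+\lambda_0),\qquad \eta_J=\begin{cases}\frac12+\delta(2f-1)&\text{on }V,\\ \frac12&\text{on the segment.}\end{cases}\tag{4}$$
A binary response with conditional mean $\eta_J$ satisfies (1). A translation and a dilation bring the example into $[0,1]^M$ and only rescale the bandwidth, so we keep the present coordinates.

## 4 Conclusion

Under (1), replacing the naive kernel by a smooth one always preserves consistency if and only if there are at most three machines. The reverse replacement preserves it for any number of machines. Our examples are designed for the purpose and use a precisely placed window, so they do not contradict the empirical advantage of smooth kernels. They show that any proof of this advantage needs assumptions on the machines. We have not determined the best exponent in Proposition 1, or the exact order in Theorem 1 for a single machine.

## 5 Proofs

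For each of our kernels there are $b,\rho>0$ such that
$$b\,\mathbf 1\{\|z\|_\infty\le\rho\}\le K(z)\le1,\qquad (1+\|z\|^2)K(z)\le Ce^{-\|z\|}.\tag{5}$$
Put $U(s)=\sum_Q\min(\mu(Q),1/\ell)\in(0,1]$, where the sum is over the grid of side $s$ with a vertex at the origin. A cube of side $s$ meets at most $(2+s/s')^M$ cubes of a grid of side $s'$. By subadditivity,
$$U(s')\le(2+s/s')^MU(s).\tag{6}$$

We begin with three lemmas. The first collects standard arguments. Its part (a) is the covering argument of Devroye and Krzyżak (1989).

**Lemma 1.**

*(a) For all $u$, $\int e^{-\|z-u\|/h}p_h(z)^{-1}\mu(dz)\le C$. Consequently $\|T_hf\|_\mu\le C\|f\|_\mu$ for all $f$.*

*(b) $\mathbb E\|g_{K,h}-T_h\eta\|_\mu^2\le9\int(1+\ell p_h)^{-1}d\mu\le CU(h)$.*

*(c) For $s>0$ and $h=sU(s)^{1/(M+2)}$, one has $\mathcal R_\ell(K,h)\le C\big(D(s)+U(s)^{2/(M+2)}\big)$.*

**Proof of Lemma 1.** (a) On a cube $Q$ of side $\rho h$ we have $p_h\ge b\mu(Q)$. In particular, $p_h>0$ almost everywhere. Summing over a grid bounds the integral by $b^{-1}\sum_Q\sup_{z\in Q}e^{-\|z-u\|/h}\le C$. The second claim follows from $(T_hf)^2\le T_h(f^2)$, (5) and Fubini's theorem.

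(b) Fix $z$ with $p=p_h(z)>0$. Put $K_i=K((z-Z_i)/h)$, $S=\sum K_i$ and $S'=\sum K_i(Y_i-T_h\eta(z))$. Their means are $\mathbb ES=\ell p$ and $\mathbb ES'=0$, and both variances are at most $\ell p$. Hence
$$\mathbb E|g_{K,h}(z)-T_h\eta(z)|^2\le\frac{4\,\mathbb ES'^2}{(\ell p)^2}+\mathbb P(S<\ell p/2)\le\frac8{\ell p}.$$
The left side is also at most $1$, so it is at most $9/(1+\ell p)$. Integrating over the grid of side $\rho h$ and using (6) gives the second inequality.

(c) Let $\bar\eta$ be the average of the function $\sum_Q\eta_Q\mathbf 1_Q$ over a uniformly translated grid of side $s$. Jensen's inequality gives $\|\eta-\bar\eta\|_\mu^2\le D(s)$. The grid separates $z$ and $u$ with probability at most $\sqrt M\|z-u\|/s$, so $\bar\eta$ is $(\sqrt M/s)$-Lipschitz. By Jensen's inequality, (5) and (a),
$$\|T_h\bar\eta-\bar\eta\|_\mu^2\le\frac M{s^2}\iint\frac{K((z-u)/h)\|z-u\|^2}{p_h(z)}\,\mu(dz)\mu(du)\le C\frac{h^2}{s^2}.$$
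Since $h\le s$, parts (a) and (b) and inequality (6) now give
$$\mathcal R_\ell(K,h)\le C\big(D(s)+(h/s)^2+(s/h)^MU(s)\big).$$
Substitute the value of $h$. ∎

The next lemma shows that a successful bandwidth cannot be too small. For kernels of type (S2), we adapt the cone argument of Stone (1977).

**Lemma 2.** *Under (1), $U(h)\le C\mathcal R_\ell(K,h)^{1/3}$. For the naive kernel, one also has $\|T_h\eta-\eta\|_\mu^2\le C\mathcal R_\ell(K_0,h)$.*

**Proof of Lemma 2.** Rescale so that $h=1$, and let $Z_0$ be an independent query. Condition on $Z_0,\dots,Z_\ell$. If the denominator of the aggregate is positive, its mean squared error is at least $\sigma^2$ times the sum of the squared normalized weights. Otherwise the error is $\eta(Z_0)^2\ge\sigma^4$, because $\eta(Z)\ge\mathbb E[Y^2\mid Z]\ge\sigma^2$.

For the naive kernel, this error is at least $\sigma^4/(1+S)$, where $S$ counts the sample points in the window. Jensen's inequality gives $\mathcal R_\ell(K_0,1)\ge\sigma^4\int(1+\ell p_1)^{-1}d\mu$. Together with Lemma 1(b), this proves the second claim.

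For the first claim, treat each $Z_i$, $0\le i\le\ell$, as a query with the other points as its sample. Let $\xi_i$ be its largest normalized weight, with $\xi_i=1$ if all weights vanish. Then $\mathcal R_\ell(K,1)\ge\sigma^4\mathbb E\xi_0^2$. Let $N_i$ count the points, including $Z_i$, in the unit grid cube of $Z_i$. We claim that
$$\sum_{i=0}^\ell\frac1{N_i\xi_i}\le C(\ell+1).\tag{7}$$
We use the fact that the numbers $1/N_i$ sum to one in each occupied cube.

If $K$ is supported in the ball of radius $R$, then $1/\xi_i\le\#\{j:\|Z_i-Z_j\|\le R\}$. Exchanging the sums over $i$ and $j$ proves (7).

For a kernel of type (S2), let $d_i=\min_{j\ne i}\|Z_i-Z_j\|$. Then $1/\xi_i=\sum_{j\ne i}\exp(d_i^q-\|Z_i-Z_j\|^q)$. It suffices to show, for each $j$, that
$$\sum_{i\ne j}N_i^{-1}\exp(d_i^q-\|Z_i-Z_j\|^q)\le C.$$
Terms with $N_i\ge2$ have $d_i\le\sqrt M$, and summing cube by cube bounds their total.

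Divide the remaining points among a bounded number of cones with apex $Z_j$, within which any two directions have cosine at least $3/4$. Order the points of one cone by their distances $\rho_1\le\rho_2\le\cdots$ to $Z_j$. The first contributes at most $1$. If $Z_i$ has rank $a+1$, comparison with the point of rank $a$ gives
$$d_i^2\le\rho_{a+1}^2+\rho_a^2-\tfrac32\rho_a\rho_{a+1}\le\rho_{a+1}^2-\rho_a^2/2 .$$
As $q\ge2$, its contribution is at most $\exp(-2^{-q/2}\rho_a^q)$. These points lie in distinct unit cubes, so the contributions have a bounded sum. This proves (7).

By exchangeability, $\mathbb E[(N_0\xi_0)^{-1}]\le C$. Hölder's inequality gives
$$\mathbb EN_0^{-1}\le\mathbb EN_0^{-2/3}\le\big(\mathbb E[(N_0\xi_0)^{-1}]\big)^{2/3}(\mathbb E\xi_0^2)^{1/3}\le C\mathcal R_\ell(K,1)^{1/3}.$$
Finally,
$$\mathbb EN_0^{-1}=\sum_Q\frac{1-(1-\mu(Q))^{\ell+1}}{\ell+1}\ge\frac{U(1)}4.\qquad∎$$

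The third lemma supplies the cutoff function for Proposition 2. Path metrics adapted to conductances go back to Davies (1993), and cutoffs adapted to degenerate coefficients are used by Bella and Schäffner (2021). What we need in addition is the logarithmic gain in dimension three.

For an integer $N\ge2$, put $\kappa=1/N$ if $M\le2$ and $\kappa=(\log N)^{-3}$ if $M=3$. Let $B\subset\mathbb Z^M$ be a cubic block of $N^M$ sites, and let $B'$ be the set of sites within $\|\cdot\|_\infty$-distance $N$ of $B$.

**Lemma 3.** *Let $M\le3$ and let $a_y>0$ for $y\in B'$. For $x\in B'$, define*
$$\varphi(x)=\min\sum_{i=0}^{n-1}a_{x_i}^{-1/2},$$
*where the minimum is over paths of neighbouring sites $x=x_0,\dots,x_n$ stopped on first leaving $B'$. Then*
$$\sum_{x\in B}\varphi(x)^{-2}\le C\kappa\sum_{y\in B'}a_y .$$

**Proof of Lemma 3.** Fix $x\in B$ and a minimizing path. It is self-avoiding and has $n\ge N+1$. Put $\varphi_i=\varphi(x_i)$, with $\varphi_n=0$, and $\alpha_i=a_{x_i}^{-1/2}=\varphi_i-\varphi_{i+1}$.

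Hölder's inequality gives $N\le\varphi_0^{2/3}(\sum_ya_y)^{1/3}$, that is, $\varphi(x)^{-2}\le N^{-3}\sum_ya_y$. Summing over $B$ settles the case $M\le2$.

Let $M=3$ and $H=\sum_{i=1}^N1/i\ge\log N$. We have
$$\sum_{i=1}^N\alpha_i\varphi_i^{-1/3}\le\int_0^{\varphi_0}u^{-1/3}du=\tfrac32\varphi_0^{2/3}.$$
Hence the set $G$ of indices $1\le i\le N$ with
$$\alpha_i\varphi_i^{-1/3}\le\frac{3\varphi_0^{2/3}}{iH}$$
satisfies $\sum_{i\in G}1/i\ge H/2$. Set $R_y=3\varphi(y)a_y^{1/2}/H$. For $i\in G$, cubing the last inequality and also using $\varphi_i\le\varphi_0$ gives
$$\varphi_0^{-2}\le\varphi_i^{-2}\min\{1,(R_{x_i}/i)^3\}.$$
Average over $G$ with weights $1/i$. The sites $x_i$ are distinct and $1\le\|x_i-x\|_\infty\le i$, so
$$\varphi(x)^{-2}\le\frac2H\sum_{y\in B'\setminus\{x\}}\frac{\varphi(y)^{-2}}{\|x-y\|_\infty}\min\Big\{1,\frac{R_y^3}{\|x-y\|_\infty^3}\Big\}.$$
At most $26j^2$ sites lie at distance $j$ from $y$, and $\sum_{j\ge1}j\min\{1,(R/j)^3\}\le CR^2$ for every $R>0$. Summing over $x$ therefore yields
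$$\sum_{x\in B}\varphi(x)^{-2}\le\frac CH\sum_{y\in B'}\varphi(y)^{-2}R_y^2=\frac{9C}{H^3}\sum_{y\in B'}a_y.\qquad∎$$

**Proof of Proposition 1.** Fix a bandwidth for $L$ and rescale it to $1$. Put $t=\mathcal R_\ell(L,1)\in(0,1]$, and let $T_1$ and $p_1$ refer to $L$. Lemmas 2 and 1(b) give
$$U(1)+\|T_1\eta-\eta\|_\mu^2\le Ct^{1/3}.$$
Whenever $p_1(z),p_1(z')>0$,
$$T_1\eta(z)-T_1\eta(z')=\frac1{p_1(z)}\int\big(L(z-u)-L(z'-u)\big)\big(\eta(u)-T_1\eta(z')\big)\mu(du).\tag{8}$$
If $\|z-z'\|_\infty\le s\le1$, smoothness gives $|L(z-u)-L(z'-u)|\le Cse^{-\|z-u\|}$. The absolute value of (8) is then at most $\min\{1,CsF(z)\}$, where
$$F(z)=p_1(z)^{-1}\int e^{-\|z-u\|}\mu(du).$$
Thus $|T_1\eta-(T_1\eta)_Q|^2\le CsF$ almost everywhere on each cube $Q$ of side $s$. Lemma 1(a) gives $\int F\,d\mu\le C$. Since $\eta_Q$ is the best constant approximation of $\eta$ on $Q$, we obtain $D(s)\le C(t^{1/3}+s)$.

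By (6), $U(s)\le Cs^{-M}t^{1/3}$. Apply Lemma 1(c) to $K$ with $s=t^{2/(9M+6)}$. The resulting risk is at most $Cs$. Taking the infimum over the bandwidth of $L$ finishes the proof. ∎

**Proof of Proposition 2.** After rescaling and translating, $h=1$ and the grid consists of the cubes $Q_x=x+[0,1)^M$. Put $\mu_x=\mu(Q_x)$ and $D_x=\int_{Q_x}(\eta-\eta_{Q_x})^2d\mu$, so that $D_x\le\mu_x$.

Partition $\mathbb Z^M$ into blocks of side $N$. For a block $B$, let $m_B$ be the sum of $\mu_x$ over the sites within $\|\cdot\|_\infty$-distance $N+1$ of $B$, and let
$$\beta_B=\sum_{x\in B'}\int_{Q_x}|T_1\eta-\eta|\,d\mu .$$
The enlarged blocks have bounded overlap, so $\sum_Bm_B\le C$ and $\sum_B\beta_B\le C\sqrt t$.

Fix a block with $m_B>0$. Apply Lemma 3 with $a_x=\mu_x+m_BN^{-M}$, and set $\varphi=0$ outside $B'$. Define
$$w_x=\min\{\varphi(x),\tau\},\qquad\tau^2=\frac{N^M}{\kappa m_B}.$$
Since $\sum_{B'}a_x\le Cm_B$,
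$$\sum_{x\in B}w_x^{-2}\le C\kappa m_B.\tag{9}$$

Let $w$ equal $w_x$ on $Q_x$, and consider the symmetric measure $\nu(dz,du)=K_0(z-u)\mu(dz)\mu(du)$. It charges only pairs of equal or neighbouring cubes. If $x,y$ are neighbours and $w_x>w_y$, then $x\in B'$ and $w_x-w_y\le a_x^{-1/2}$. In that case $\mu_x\mu_y(w_x-w_y)^2\le\mu_y$. Hence
$$\int(w(z)-w(u))^2d\nu\le Cm_B.$$
Expanding the squares and using the symmetry of $\nu$ gives
$$\int\big(w(z)\eta(z)-w(u)\eta(u)\big)^2d\nu=\int\eta(z)\eta(u)\big(w(z)-w(u)\big)^2d\nu+2\int w^2\eta\,(\eta-T_1\eta)\,p_1\,d\mu .$$
On each $Q_x\times Q_x$ the measure $\nu$ equals $\mu\otimes\mu$, so the left side is at least $2\sum_xw_x^2\mu_xD_x$. Also, $p_1\le m_B$ wherever $w\ne0$. Therefore
$$\sum_xw_x^2D_x^2\le Cm_B+\tau^2m_B\beta_B=Cm_B+N^M\kappa^{-1}\beta_B .$$
By (9) and the Cauchy–Schwarz inequality,
$$\sum_{x\in B}D_x\le C\sqrt\kappa\,\big(m_B+N^M\kappa^{-1}\beta_B\big).$$
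Summing over the blocks gives
$$\sum_xD_x\le C\sqrt\kappa\,\big(1+N^M\kappa^{-1}\sqrt t\big).$$
Take $N=\lceil t^{-1/6}\rceil$ if $M\le2$, and $N=\lceil t^{-1/8}\rceil$ if $M=3$. The bracket is then bounded, and $\sqrt\kappa\le C\psi_M(t)$. ∎

**Proof of Proposition 3.** Distances in this proof are measured in $\|\cdot\|_\infty$. We first show by induction that neighbours of opposite signs always form a pair of twins. This is clear in $V_0$.

In $V_{j+1}$, the translates of $V_j$ lie in the boxes $y+[-s,s]^M$. These boxes are at distance at least $6$ from each other, and their coordinates satisfy $3\le|z_i|\le s'-2$. Every point of $A$ has a coordinate equal to $-1$ or $s'$, so $A$ is at distance at least $2$ from the boxes. It is also at distance at least $2$ from $-A$. To see this, compare second coordinates if one of the points lies on a face $z_2=\pm s'$, and first coordinates otherwise.

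The remaining new positive points are $y+(s+1)e_1$. Such a point has first coordinate $-2$ or $s'-1$, and second coordinate $\pm(s+3)$. It has no neighbour among the new negative points or in the other boxes. A neighbour in its own box is within distance $1$ of the terminal $y+se_1$, and is therefore positive by induction. The new negative points are treated symmetrically, which completes the induction.

*Part 1.* The only neighbours of a twin are its partner and its own terminal in the copy of $V_0$. Thus the weighted graph, and hence $f$, does not depend on $\varepsilon$.

We have $s_j=6\cdot2^j-5$, and any two points of $A$ can be joined within $A$ through the face $z_2=s'$. Each path of level $j$ therefore has at most $C_02^j$ vertices, with $C_0=C_0(M)$. There are $2P2^{-jM}$ such paths in $V$, so $|V|\le CP$. By (3), the total mass $W=\sum_xm_x$ satisfies $P\Theta\le W\le CP\Theta$. Finally, every $m_x$ is at least $1$.

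*Part 2.* The indicator of the positive points has energy $P$, so $\mathcal E(f)\le P$. Let $I(x)=\sum_ym_xm_y(f(x)-f(y))$, where $y$ ranges over the neighbours of $x$. Minimality gives $I=0$ away from $o^\pm$. Since $\sum_xI(x)=0$ and $\sum_xf(x)I(x)=\mathcal E(f)$, we have $I(o^\pm)=\pm\mathcal E(f)$. Moreover, $|T_1f(x)-f(x)|\le|I(x)|/m_x^2$. Consequently,
$$\|T_1f-f\|_\lambda^2\le\frac{2P^2}{W(P\Theta)^3}\le2P^{-2}\Theta^{-4}.$$

*Part 3.* For each pair of twins, telescope $1=f(o^+)-f(o^-)$ along the route through that pair. The route consists of the edge between the twins, the two edges joining them to their terminals, and two paths of each level. Sum over the $P$ pairs.

The $2P$ edges from twins to terminals have conductance at least $\Gamma$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2P\mathcal E(f)/\Gamma}\le P\sqrt{2/\Gamma}$.

A path $\pi$ of level $j(\pi)$ is used by $2^{j(\pi)M}$ routes. Each edge $e=\{x,y\}$ satisfies $\sum_{\pi\ni e}\gamma_{j(\pi)}^2\le m_xm_y$. Hence, by (3), the paths contribute at most
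$$\Big(\sum_j2P2^{-jM}\cdot C_02^j\cdot\frac{2^{2jM}}{\gamma_j^2}\Big)^{1/2}\mathcal E(f)^{1/2}\le\frac{\sqrt{2C_0}}\Gamma\,P .$$
For $\Gamma$ large, these two contributions total at most $P/2$. The edges between twins account for the rest. ∎

One more lemma is needed for the lower bounds.

**Lemma 4.** *Let $\mu$ be as in (4), with $\ell\ge P^3$ and $\varepsilon=\ell^{-4}$. Let $Y$ be binary and satisfy (1), and suppose that*
$$\frac1P\sum_{i=1}^P\big(\eta(a_i^+)-\eta(a_i^-)\big)\ge\delta/2 .$$
*For every smooth $K$ and all $\ell\ge\ell_0(M,\sigma,K)$, one has $\mathbb E\inf_h\|g_{K,h}-\eta\|_\mu^2\ge c/\Theta$.*

**Proof of Lemma 4.** *Bandwidths $h\ge\ell^{-2}$.* Every twin occurs in the sample with probability at least $1-2Pe^{-c\ell/(P\Theta)}$. This tends to one because $\Theta\le P\le\ell^{1/3}$. On this event, the denominator of the aggregate at each twin is at least $K(0)$. Since $K$ is Lipschitz, the empirical version of (8) gives
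$$|g_{K,h}(a_i^+)-g_{K,h}(a_i^-)|\le C\ell\varepsilon/h\le C/\ell .$$
Let $\Delta_i=(\eta-g_{K,h})(a_i^+)-(\eta-g_{K,h})(a_i^-)$. For large $\ell$, the average of the $\Delta_i$ is at least $\delta/4$. Thus, simultaneously for all these bandwidths,
$$\|g_{K,h}-\eta\|_\mu^2\ge\frac c{P\Theta}\sum_i\Delta_i^2\ge\frac{c\,\delta^2}{16\,\Theta}.$$

*Bandwidths $h<\ell^{-2}$.* For $z$ on the segment, let $d_1\le d_2$ be its two smallest distances to the sample. Call $z$ *good* if $d_1\ge\ell^{-3/2}$ and $d_2-d_1\ge\ell^{-3/2}$.

The variable $\|z-Z_1\|$ has density at most $1$ on $[0,2)$, and exceeds $1$ with probability $1/2$. So $\mathbb P(d_1>1)=2^{-\ell}$ and $\mathbb P(d_1<\ell^{-3/2})\le\ell^{-1/2}$. Given a value $d_1\le1$, each other observation has probability at most $2\ell^{-3/2}$ of being within distance $d_1+\ell^{-3/2}$ of $z$. Hence $z$ is good with probability at least $1-2^{-\ell}-3\ell^{-1/2}$. By Markov's inequality, with probability tending to one the good points have $\mu$-measure at least $1/4$.

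Let $z$ be good and $\ell$ large. For a kernel of type (S1), $g_{K,h}(z)=0$. For type (S2), $g_{K,h}(z)$ differs from the response of the nearest observation by at most
$$\ell\exp\big(-(d_2-d_1)^q/h^q\big)\le\ell e^{-\ell}.$$
In both cases it is within $\sigma^2/2$ of $\{0,1\}$, whereas $\sigma^2\le\eta\le1-\sigma^2$. The loss is therefore at least $\sigma^4/16$, simultaneously for all $h<\ell^{-2}$. Intersecting the two events proves the lemma. ∎

**Proof of Theorem 1.** The upper bound is trivial for $M\ge4$. For $M\le3$, choose $h$ with $\mathcal R_\ell(K_0,h)\le2t$. Lemma 2 and Proposition 2 give $U(h)\le Ct^{1/3}$ and $D(h)\le C\psi_M(t)$. Lemma 1(c), applied to $K$ with $s=h$, yields
$$\mathcal R_\ell(K)\le C\big(\psi_M(t)+t^{2/15}\big)\le C\psi_M(t).$$

For the lower bound, take the law (4) with a binary response of conditional mean $\eta_J$, and with $\ell=\lceil P^3\Theta^4\rceil$ and $\varepsilon=\ell^{-4}$. The support meets at most $CP$ unit cubes, so $U(1)\le CP/\ell$. The naive average at bandwidth one does not mix $V$ with the segment. Proposition 3 and Lemma 1(b) therefore give
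$$\mathcal R_\ell(K_0,1)\le t_J:=C_1P^{-2}\Theta^{-4}.$$
By Proposition 3, the mean gap of $\eta_J$ between twins is at least $\delta$. For large $J$, Lemma 4 gives $\mathbb E\inf_h\|g_{K,h}-\eta_J\|_\mu^2\ge c/\Theta$.

If $M=2$, then $t_J=C_12^{-6J}$ and $1/\Theta=2^{-J/2}$. If $M=3$, then $\log(1/t_J)$ has order $J$ and $1/\Theta=J^{-3/2}$. If $M\ge4$, then $\Theta=1$. In every case $1/\Theta\ge c\psi_M(t_J)$ for large $J$. The ratios $t_{J-1}/t_J$ are bounded, so it suffices to choose the least $J$ with $t_J\le t$. ∎

**Proof of Theorem 2.** *Part 1.* The first term on the right of (2) does not depend on the kernel. The second lies in $[0,1]$, so it tends to zero in mean if and only if it does so in probability. The proofs of Proposition 1 and Theorem 1 turn a bandwidth for one kernel into an explicit, hence measurable, bandwidth for the other. Their bounds preserve convergence to zero in probability.

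*Part 2.* Here $\Theta=1$. For each $J$, list the atoms of (4) and the segment in increasing order of $\eta_J$. Assign to them consecutive subintervals of $[0,1]$ whose lengths are their masses. Let $\mathbf r^{J,\varepsilon}$ map each interval to its atom, or affinely onto the segment. If $X$ is uniform, then $\mathbf r^{J,\varepsilon}(X)$ has law $\mu$.

The functions $g_J=\eta_J\circ\mathbf r^{J,\varepsilon}$ are nondecreasing, take values in $[\frac12-\delta,\frac12+\delta]$, and do not depend on $\varepsilon$. By Helly's selection theorem, a subsequence converges pointwise, hence in $L^2[0,1]$, to a function $g^*$. Given $X$, let $Y$ be Bernoulli with mean $g^*(X)$. Then $\operatorname{Var}(Y\mid X)\ge\sigma^2$.

For large $k=\ell$, let $J$ be the largest index in the subsequence with $2^{3JM}\le\ell$, and put $\mathbf r_k=\mathbf r^{J,\ell^{-4}}$. Then $J\to\infty$. Conditional expectation is an orthogonal projection, so the true conditional mean $\eta$ satisfies
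$$\|\eta-\eta_J\|_\mu^2+\mathbb E|\eta(Z)-g^*(X)|^2=\int_0^1(g_J-g^*)^2\,dx\longrightarrow0.$$
For the naive kernel, Lemma 1(a) and Proposition 3 give
$$\|T_1\eta-\eta\|_\mu\le\|T_1\eta_J-\eta_J\|_\mu+C\|\eta-\eta_J\|_\mu\longrightarrow0.$$
Also $U(1)\le CP/\ell\to0$. By Lemma 1(b) and (2), the naive kernel is consistent.

Each twin has mass at least $c/P$. The mean gap of $\eta$ between twins is therefore at least $\delta-C\|\eta-\eta_J\|_\mu$, which eventually exceeds $\delta/2$. Lemma 4 applies to every smooth $K$. For every sample and every $h$, orthogonality gives
$$\int_0^1|g_{K,h}(\mathbf r_k(x))-g^*(x)|^2\,dx\ge\|g_{K,h}-\eta\|_\mu^2,$$
which proves the lower bound. Rescaling each $\mathbf r_k$ into $[0,1]^M$, as in Section 3, completes the proof. ∎

## References

Adamowicz, T., Gaczkowski, M. and Górka, P. (2019). Harmonic functions on metric measure spaces. *Rev. Mat. Complut.* 32, 141–186.

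Bella, P., Fehrman, B. and Otto, F. (2018). A Liouville theorem for elliptic systems with degenerate ergodic coefficients. *Ann. Appl. Probab.* 28.

Bella, P. and Schäffner, M. (2021). Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations. *Comm. Pure Appl. Math.* 74.

Biau, G., Fischer, A., Guedj, B. and Malley, J. D. (2016). COBRA: A combined regression strategy. *J. Multivariate Anal.* 146, 18–28.

Bramson, M., Zeitouni, O. and Zerner, M. P. W. (2006). Shortest spanning trees and a counterexample for random walks in random environments. *Ann. Probab.* 34.

Davies, E. B. (1993). Large deviations for heat kernels on graphs. *J. London Math. Soc.* 47.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23, 71–82.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14, 153–158.

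Has, S. (2020). A kernel-based consensual aggregation for regression. arXiv:2007.00296.

Has, S. (2023). Gradient COBRA: A kernel-based consensual aggregation for regression. arXiv:2310.01173.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Mojirsheibani, M. (1999). Combining classifiers via discretization. *J. Amer. Statist. Assoc.* 94, 600–609.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

Xia, Q. (2003). Optimal paths related to transport problems. *Commun. Contemp. Math.* 5, 251–279.
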